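# Tight Label Bounds and Faster Pricing for Combined Loop Elimination in Arc Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bode and Irnich (Discussion Paper 1212, Mainz, 2012) showed that shortest-path pricing with combined $(k_1,k_2)$-loop elimination needs at most $(k_1+k_2-1)!\,(k_1-1)!\,(k_2-1)!$ labels per state. We show that the exact worst case is $k_1!\,k_2!$, and $A=k_1!\cdots k_m!$ for $m$ task sets. For $(k,2)$-loop elimination in which the second task set consists of classes of the first, we prove smaller bounds. With one non-follower pair and $k\ge3$, the exact value is $k!+2(k-2)!$. For fixed $m$ and non-negative deadheading costs, we give a deterministic labeling algorithm with running time $A^{1+o(1)}C|E|\log|E|$, where $C$ is the capacity and $E$ the arc set. Under the strong exponential time hypothesis, the exponent of $A$ cannot be lowered on general directed networks, and a single exact dominance test for one task set already requires time $(k!)^{2-o(1)}$.

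*Key words:* CARP, column generation, pricing problem, loop elimination, dominance

## 1. Introduction

The capacitated arc-routing problem (CARP) asks for cheapest vehicle tours that service the required edges of a street network. The branch-and-price algorithm of Bode and Irnich (2012a) generates such tours by labeling on the sparse network itself, following Letchford and Oukil (2009). Strong relaxations forbid short loops in the sequence of serviced edges, while branching on non-followers forbids 2-loops in a second task sequence. Bode and Irnich (2012b) handled both requirements together; see also Bode and Irnich (2014). Their Theorem 2 bounds the number of labels per state, and for $(k,2)$-loop elimination it gives $(k-1)!\,(k+1)!$.

The contribution of this paper is the exact value of that number, together with its algorithmic consequences:

- The worst case for $m$ task sets is $A=k_1!\cdots k_m!$ (Theorem 1). The upper bound comes from a rank estimate that Jansen and Nederlof (2018) proved for graph coloring.
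- If the branching tasks are classes of service tasks, fewer labels suffice (Theorem 2). We obtain the exact value for one non-follower pair, and the two leading terms for any fixed number of disjoint pairs.
- For fixed $m$, arbitrary service costs and non-negative deadheading costs, pricing takes time $A^{1+o(1)}C|E|\log|E|$ (Theorem 3). The earlier methods discussed in Section 2.2 have a dependence of at least second order in $A$.
- Under the strong exponential time hypothesis (SETH), this exponent is optimal on general directed networks (Theorem 4), and no algorithm based on a general exact dominance test can guarantee it (Theorem 5).

The paper is organized as follows. Section 2 defines the pricing problem and reviews the known bounds. Section 3 counts labels, Section 4 presents the faster algorithm, and Section 5 gives the conditional lower bounds. Section 6 concludes. All proofs are in the Appendix.

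## 2. Pricing with Combined Loop Elimination

### 2.1. Notation and Definition of the Pricing Problem

We are given a directed network $(V,E)$ without isolated nodes, with $|E|\ge2$, an origin, a destination, and an integer capacity $C\ge1$. In the CARP, the origin and the destination are the depot, and each edge gives rise to arcs in both directions. There are task sets $\mathcal T^1,\dots,\mathcal T^m$ with parameters $k_1,\dots,k_m\ge2$. We write

$$A=k_1!\cdots k_m!\qquad\text{and}\qquad K=k_1+\dots+k_m .$$

A *deadheading arc* has non-negative cost, no demand, and no tasks. A *service arc* $e$ has an arbitrary real cost, a positive integer demand $q_e$, and a possibly empty task sequence from each $\mathcal T^j$. Paths may repeat nodes and arcs. The *state* of a path consists of its end node and its load.

A sequence is *$k$-loop-free* if equal entries are at distance at least $k$. A path is *loop-free* if its $\mathcal T^j$-sequence is $k_j$-loop-free for every $j$. The *pricing problem* asks for a cheapest loop-free origin-destination path with load at most $C$.

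Consider one task set with parameter $k$, a loop-free path $P$, and a loop-free extension $Q$.

- The *tail* of $P$ is $x=(x_1,\dots,x_{k-1})$, where $x_1$ is the last task of $P$, $x_2$ the one before it, and so on.
- The *head* of $Q$ is $y=(y_2,\dots,y_k)$, where $y_k$ is the first task of $Q$, $y_{k-1}$ the second, and so on.

Missing entries are filled with a blank, and we use different blanks for tails and heads. In the concatenation $(P,Q)$, the entries $x_p$ and $y_i$ are at distance $k+p-i$. Hence $(P,Q)$ fails to be loop-free exactly if, for some task set,

$$x_p=y_i\quad\text{for some }p<i. \tag{1}$$

In this case $P$ and $Q$ *conflict*. Otherwise they are *compatible*.

### 2.2. Self-Hole Sets and Known Bounds

The *self-hole set* $H(P)$ consists of the extensions that conflict with $P$. Paths $P_1,\dots,P_s$ with the same state and no larger cost dominate $P$ if

$$H(P_1)\cap\dots\cap H(P_s)\subseteq H(P). \tag{2}$$

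Sort the labels of a state by cost, and discard each one that is dominated by its predecessors. The remaining paths form a *chain*:

$$H(P_1)\supsetneq H(P_1)\cap H(P_2)\supsetneq\dots\supsetneq H(P_1)\cap\dots\cap H(P_s).$$

Equivalently, each $P_t$ has a compatible extension $Q_t$ that conflicts with $P_1,\dots,P_{t-1}$. For $Q_1$ one can take the empty extension.

Irnich and Villeneuve (2006) introduced this dominance rule for one task set and bounded the chain length by $k\,(k-1)!^2$. As we recall it, they also suggested $k!$ as the true value. We claim no priority for that value or for the permutation example attaining it. For two task sets, Theorem 2 of Bode and Irnich (2012b) gives

$$(k_1+k_2-1)\,(k_1-1)!^2\,(k_2-1)!^2\binom{k_1+k_2-2}{k_1-1}=\frac{(k_1+k_2-1)!}{k_1k_2}\cdot k_1!\,k_2!. \tag{3}$$

Both papers test (2) by storing the intersection as a union of patterns called set forms. For one task set, up to $(k-1)!^2$ set forms are needed.

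Related results come from parameterized complexity. Fluschnik et al. (2024) study unweighted walks with one task set under the name *locally rainbow walks*. With $r=k-1$, they keep $(re)^r$ labels, and their running time has the factor $(re)^{\omega r}$, where $\omega\ge2$ is the exponent of matrix multiplication. They also exclude time $2^{o(r\log r)}$ under the exponential time hypothesis.

Jansen and Nederlof (2018) show that, for a bipartite graph, the matrix with entries $\prod_{uv}(x_u-y_v)$ has rank at most $\prod_u(\deg u+1)$. They prune partial colorings by computing a row basis, following Bodlaender et al. (2015), at a cost of the rank to the power $\omega$. We know of no earlier application of this estimate to loop elimination.

## 3. Number of Labels per State

All upper bounds in this section use linear algebra as in the skew two-families theorem (Frankl, 1982). A *certificate of dimension $L$* assigns vectors $u(P),w(Q)\in\mathbb F^L$, over some field $\mathbb F$, such that $\langle u(P),w(Q)\rangle=0$ exactly if $P$ and $Q$ conflict.

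**Lemma 1.** *Let a certificate of dimension $L$ be given. If $u(P)$ lies in the span of $u(P_1),\dots,u(P_s)$, then (2) holds. Every chain has length at most $L$.*

### 3.1. $(k_1,\dots,k_m)$-Loop-free Paths

**Theorem 1.** *Every chain has length at most $A=k_1!\cdots k_m!$. For all $k_1,\dots,k_m\ge2$, there is a network containing $A$ paths with the same state and cost such that each has a feasible extension that conflicts with all the others.*

The upper bound also holds if extensions range over arbitrary task sequences, as they do in set forms. It therefore applies to the dominance rule of Bode and Irnich without modification. By (3), their bound exceeds the true value by the factor $(k_1+k_2-1)!/(k_1k_2)$.

### 3.2. $(k,2)$-Loop-free Paths with Non-Follower Classes

In the CARP, the service tasks $\mathcal T^E$ and the branching tasks $\mathcal T^B$ are related. A non-follower decision on two edges gives them a common branching task.

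We say that a network has a *class structure* if $\mathcal T^B$ is a partition of $\mathcal T^E$, and every service arc carries a non-empty sequence of tasks from one class, with that class as its branching task. Paths must be $k$-loop-free in $\mathcal T^E$ and 2-loop-free in $\mathcal T^B$. Thus $P$ and $Q$ conflict exactly if

$$x_p=y_i\text{ for some }p<i,\qquad\text{or}\qquad x_1\text{ and }y_k\text{ lie in the same class}. \tag{4}$$

Here extensions are required to respect the class structure as well. Let $\nu=\sum_{B\in\mathcal T^B}|B|\,(|B|-1)$.

**Theorem 2.** *(a) In a network with a class structure, every chain has length at most*

$$\min\{\,k!+\nu\,(k-2)!,\ \ 2(k-1)\,(k-1)!\,\}.$$

*(b) Let $d\ge1$ and $k\ge2d+1$. There is a CARP network with $d$ classes of size two, and all other classes of size one, that contains a chain of length*

$$k!+2d\,\rho\,(k-2)!,\qquad\text{where}\quad\rho=\binom{k-2d}{2d-1}\Big/\binom{k-2}{2d-1}.$$

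For $d=1$ we have $\rho=1$. The worst case with one non-follower pair is therefore exactly $k!+2(k-2)!$ for all $k\ge3$. For fixed $d$ we have $\rho=1-O(1/k)$, so the worst case with $d$ disjoint pairs is $k!+(2d-O(1/k))\,(k-2)!$. Table 1 compares the bounds.

Table 1: Labels per State for $(k,2)$-Loop Elimination

| | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|
| Bode and Irnich (2012b), upper bound | 48 | 720 | 17,280 |
| Arbitrary task sets, exact | 12 | 48 | 240 |
| Any class structure, upper bound | 8 | 36 | 192 |
| One non-follower pair, exact | 8 | 28 | 132 |
| Singleton classes only, exact | 6 | 24 | 120 |

**Example 1.** *Let $k=3$, let $\{a,a'\}$ be a class, and let $b$ and $b'$ form singleton classes. We write $P_t\,|\,Q_t$ in the order of service. Then*

$$ba|b'a',\quad b'a|ba',\quad ba'|b'a,\quad b'a'|ba,\quad a'b|ab',\quad a'b'|ab,\quad ab|a'b',\quad ab'|a'b$$

*is a chain of length eight. The last four extensions conflict with the first four paths because of the class $\{a,a'\}$.*

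## 4. Acceleration of the Labeling Algorithm

A labeling algorithm does not need to detect every dominated label. Call a test *safe* if it discards $P$ only when (2) holds for the labels already kept at the state of $P$. Algorithm 1 processes loads in increasing order, as in Letchford and Oukil (2009), and works with any safe test that keeps finitely many labels.

**Algorithm 1:** Pricing with a Safe Test

```
Insert the trivial path at the origin into queue 0
for q = 0, 1, ..., C do
    while queue q is not empty do
        Remove a cheapest label P from queue q
        if the test at the state of P keeps P then
            for every arc e leaving the end node of P do
                if (P,e) is loop-free and q + q_e <= C then
                    Insert (P,e) into queue q + q_e
Return a cheapest label kept at the destination, if there is one
```

*Span Test.* Keep $P$ if $u(P)$ is independent of the vectors kept so far. By Lemma 1, this test is safe. With the certificates constructed in the Appendix, it respects the upper bounds of Theorems 1 and 2. However, Gaussian elimination in dimension $A$ costs $O(A^2)$ field operations per label.

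*Hash Test.* A faster test results from color coding (Alon et al., 1995). Hashing is used in a similar way for representative sets by Fomin et al. (2016). We need the following theorem of Naor et al. (1995). For $n\ge\kappa\ge2$, one can construct in time $2^{O(\kappa)}n\log n$ a family of $2^{O(\kappa)}\log n$ maps $\{1,\dots,n\}\to\{1,\dots,\kappa\}$ such that every set of at most $\kappa$ numbers is mapped injectively by some member.

Let $\Phi_j$ be such a family for $\kappa=2k_j-2$, and let $\Phi=\Phi_1\times\dots\times\Phi_m$. The value of $n$ is fixed in the Appendix and does not depend on the network.

Every state has its own numbering of the tasks that occur in the tails of its kept labels. When $P$ is tested, the unnumbered tasks in its tails receive the next free numbers. These numbers become permanent only if $P$ is kept. For $\varphi\in\Phi$, the *$\varphi$-signature* of $P$ is obtained by replacing each task of its $j$th tail by the $\varphi_j$-image of its number, and each blank by $0$.

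The test keeps $P$ if, for some $\varphi$, no label kept at this state has the same $\varphi$-signature. One bit table for each $\varphi$ records the signatures of the kept labels.

**Theorem 3.** *Let $m$ be fixed. Algorithm 1 with the hash test solves the pricing problem deterministically. It keeps at most $2^{O(K)}A$ labels per state and, apart from reading the input, runs in time*

$$2^{O(K)}A\cdot C\,|E|\log|E|\;=\;A^{1+o(1)}\,C\,|E|\log|E|.$$

*Costs are only added and compared, and these operations are counted at unit cost.*

## 5. Limits of Pricing and of Exact Dominance

SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $\lambda$ such that satisfiability of $\lambda$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. In this section the loop parameters are part of the input.

**Theorem 4.** *Assume SETH, and fix $m\ge1$ and $\varepsilon>0$. No algorithm solves the pricing problem in time $A^{1-\varepsilon}(C+|E|)^{O(1)}$. This holds even for $k_1=\dots=k_m$ and acyclic networks with zero costs, unit demands, and one task per arc.*

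The case $m=1$ also covers $(k,2)$-loop elimination, by leaving the second task set unused. The networks in the proof are directed and place the same task on many arcs. We make no such claim for undirected networks in which each task belongs to one edge.

Theorem 1 of Bode and Irnich (2012b) shows that set forms need a representation whose size is roughly the square of $A$ when $k_2=2$. The next result shows that no other exact test avoids this square in its running time.

**Theorem 5.** *Assume SETH, and fix $\varepsilon>0$. Consider one task set, with extensions ranging over all $k$-loop-free task sequences. No algorithm decides (2), given the tails of $P_1,\dots,P_s$ and $P$, in time $(k!)^{2-\varepsilon}(s+k)^{O(1)}$.*

Under SETH, one exact dominance test thus has a worse dependence on $k$ than the entire pricing problem.

## 6. Conclusion

The worst-case number of labels for combined loop elimination is $k_1!\cdots k_m!$. In $(k,2)$-loop elimination with a class structure, a single non-follower pair raises the worst case from $k!$ to exactly $k!+2(k-2)!$ for $k\ge3$. Giving up exact dominance leads to a running time that is almost linear in the label bound for fixed $m$.

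We have made no computational experiments. The factor $2^{O(K)}$ is large, so for the values $k\le4$ used in practice the label bounds are the relevant results. For $k\ge4$, the exact worst case over all class structures remains open. It lies between $k!+2(k-2)!$ and $2(k-1)\,(k-1)!$.

## Appendix

## A. Proofs

### A.1. Lemma 1 and Theorem 1

*Proof of Lemma 1.* If $Q$ conflicts with $P_1,\dots,P_s$, then $\langle u(P_t),w(Q)\rangle=0$ for all $t$. The same holds for every vector in their span, which gives (2).

In a chain, $u(P_1)\ne0$ because $P_1$ is compatible with the empty extension. By the first statement, no later vector lies in the span of its predecessors. The vectors are therefore independent. □

*Proof of Theorem 1.* Identify the tasks and the two blanks with distinct elements of a sufficiently large field. For one task set, the polynomial

$$\Delta_k(x,y)=\prod_{1\le p<i\le k}(x_p-y_i)$$

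vanishes exactly if (1) holds. Its degree in $x_p$ is $k-p$. Expanding it as in Jansen and Nederlof (2018) gives

$$\Delta_k(x,y)=\sum_{0\le e_p\le k-p}x_1^{e_1}\cdots x_{k-1}^{e_{k-1}}\;w_e(y).$$

This sum has $k\,(k-1)\cdots2=k!$ terms. The product of these polynomials over all task sets is a certificate of dimension $A$, and Lemma 1 gives the upper bound.

For the lower bound we use a *star network*. The depot is the center, and there is one required edge for each task. Demands are one, costs are zero, and $C=2K$. By servicing an edge outward and deadheading back, any loop-free task sequences within the capacity can be realized by a closed path at the depot.

Take $k_j$ tasks in $\mathcal T^j$. A permutation $\pi=(\pi_1,\dots,\pi_k)$ of one task set defines a tail by $x_p=\pi_p$ and a head by $y_i=\pi_i$. These are compatible. If $\pi'\ne\pi$, let $p$ be the first position at which they differ. Then $\pi_p=\pi'_i$ for some $i>p$, so the tail of $\pi$ conflicts with the head of $\pi'$.

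Choosing one permutation for every task set gives $A$ paths of load $K-m$, each with an extension of the same load. Each extension is compatible with its own path only. □

### A.2. Theorem 2

*Proof of (a).* Let $\mathcal N$ be the set of the $\nu$ ordered pairs of distinct tasks in a common class. With $[\cdot]$ denoting an indicator, define

$$F(x,y)=\Delta_k(x,y)-\sum_{(a,b)\in\mathcal N}[x_1=a]\,[y_k=b]\,\Delta_k(x,y).$$

Then $F=0$ if $(x_1,y_k)\in\mathcal N$, and $F=\Delta_k$ otherwise. So $F$ vanishes exactly if (4) holds. The summand for $(a,b)$ equals

$$\Big([x_1=a]\prod_{1<p<k}(x_p-b)\Big)\Big([y_k=b]\,(a-b)\prod_{1<i<k}(a-y_i)\Big)\prod_{1<p<i<k}(x_p-y_i).$$

The first factor depends only on $x$, and the second only on $y$. The third is $\Delta_{k-2}$ on the positions $2,\dots,k-1$, where $\Delta_0=\Delta_1=1$, and it has an expansion with $(k-2)!$ terms. Hence $F$ is a certificate of dimension $k!+\nu\,(k-2)!$.

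For the second bound, assign distinct field elements $\beta(\cdot)$ to the classes, treating each blank as a class of its own. The function

$$\big(\beta(x_1)-\beta(y_k)\big)\prod_{p<i,\ (p,i)\ne(1,k)}(x_p-y_i)$$

also vanishes exactly if (4) holds, because $x_1=y_k$ implies $\beta(x_1)=\beta(y_k)$. The product has degree $k-2$ in $x_1$ and degree $k-p$ in $x_p$ for $p\ge2$. Expansion gives a certificate of dimension $2\,(k-1)\,(k-1)!$. Lemma 1 completes the proof. □

*Proof of (b).* A *list of order $\kappa$* is a sequence of pairs of words $x=(x_1,\dots,x_{\kappa-1})$ and $y=(y_2,\dots,y_\kappa)$, each word having distinct entries. Conflicts are defined by (4) with $\kappa$ in place of $k$. The list is *triangular* if each $y$ is compatible with its own $x$ and conflicts with every earlier $x$. The positions $2,\dots,\kappa-1$ are called *inner*. A *singleton* is a task that forms a class by itself.

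*Insertion.* Fix tasks $s_1,\dots,s_r$ and a set of injective *placements* $\sigma:\{1,\dots,r\}\to\{1,\dots,\kappa\}$, sorted lexicographically. For each $\sigma$ in turn, write $s_j$ at position $\sigma(j)$ of both words. Fill the remaining *open* positions, from left to right, with the pairs of a list on other tasks. The entries $x_\kappa$ and $y_1$ are dropped. We allow two kinds of filling:

1. all permutations of $\kappa-r$ singletons, each written into both words, provided the $s_j$ are singletons;
2. any triangular list of order $\kappa-r$, provided the positions $1$ and $\kappa$ are open.

The result is triangular. For a fixed $\sigma$, the tasks $s_j$ cause no conflict, and the conflicts of the filling are preserved. If $\sigma$ precedes $\sigma'$, then $\sigma(j)<\sigma'(j)$ for some $j$. So every $x$ belonging to $\sigma$ conflicts with every $y$ belonging to $\sigma'$.

*A list $\Sigma_d$ of order $\kappa=2d+1$.* We construct by induction on $d$ a triangular list that uses $d$ classes of size two and at most $\kappa-1$ singletons. It has length $\kappa!+2d\,(\kappa-2)!$ and the following property:

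(∗) If a word contains both tasks of a class, then both are at inner positions.

Let $\{a,a'\}$ be the $d$th class. For $c\in\{a,a'\}$, let $\bar c$ be the other member. Fix $\kappa-1$ singletons. The list consists of three blocks, in this order.

- Block I contains $x=(c,\pi_2,\dots,\pi_{\kappa-1})$ and $y=(\bar c,\pi_3,\dots,\pi_\kappa)$, for both $c$ and all permutations $(\pi_2,\dots,\pi_\kappa)$ of the singletons.
- Block II is the insertion of $a,a'$ at all ordered pairs of distinct inner positions, with filling $\Sigma_{d-1}$. It is empty for $d=1$.
- Block III contains $x=(\pi_1,\dots,\pi_{\kappa-2},\bar c)$ and $y=(\pi_2,\dots,\pi_{\kappa-1},c)$, for both $c$ and all permutations $(\pi_1,\dots,\pi_{\kappa-1})$ of the singletons.

Each pair in Blocks I and III is compatible. Within either block, pairs with the same $c$ conflict by the permutation argument of Theorem 1. Pairs with different $c$ conflict through $x_1=y_2$ in Block I and through $x_{\kappa-1}=y_\kappa$ in Block III. Block II is triangular by insertion. Between the blocks we have:

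- A head of Block II contains both $a$ and $a'$ at inner positions. It conflicts with each tail of Block I, where $x_1\in\{a,a'\}$.
- A head of Block III has $y_\kappa\in\{a,a'\}$. It conflicts with each tail of Block II, which contains both tasks.
- A head of Block III conflicts with each tail of Block I, since $x_1$ and $y_\kappa$ share a class.

So $\Sigma_d$ is triangular, and (∗) follows by induction. For $d=1$ the length is $8=3!+2\cdot1!$. For $d\ge2$ it is

$$4(\kappa-1)!+(\kappa-2)(\kappa-3)\big((\kappa-2)!+2(d-1)(\kappa-4)!\big)=\kappa!+2d\,(\kappa-2)!.$$

*A list of order $k$.* Insert $k-\kappa$ new singletons, using all $k!/\kappa!$ placements. Call a placement *good* if the positions $1$ and $k$ are open and no two of the other $2d-1$ open positions are consecutive. Fill good placements with $\Sigma_d$, and all others with the $\kappa!$ permutations of $\kappa$ further singletons.

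There are $\binom{k-2d}{2d-1}(k-2d-1)!$ good placements. The resulting triangular list therefore has length

$$k!+\binom{k-2d}{2d-1}(k-2d-1)!\cdot2d\,(2d-1)!=k!+2d\,\rho\,(k-2)!.$$

By (∗) and the definition of a good placement, no word has two consecutive entries from one class. Every word is thus the service sequence of a loop-free closed path of load $k-1$ in a star network. The tails give the required chain. □

### A.3. Theorem 3

*Proof. The hash test is safe.* Suppose that $P$ is discarded and $Q$ is compatible with $P$. Use the numbering in force while $P$ is tested. For each $j$, the tail of $P$ and the head of $Q$ together contain at most $2k_j-2$ numbered tasks. Choose $\varphi_j\in\Phi_j$ injective on their numbers.

Some kept label $P'$ has the same $\varphi$-signature as $P$. Suppose that $P'$ conflicts with $Q$, say $x'_p=y_i$ with $p<i$ in the $j$th task set. Then $y_i$ is numbered, since it occurs in a tail of $P'$. Equality of the signatures shows that $x_p$ is a task with the same $\varphi_j$-image as $x'_p=y_i$. Injectivity gives $x_p=y_i$, a contradiction. So $P'$ is compatible with $Q$.

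*Number of labels.* For each $\varphi$, the number of possible signatures is $\prod_j(2k_j-1)^{k_j-1}\le(2e)^KA$, because $k^k\le e^kk!$. Every kept label sets a new bit in one of the tables. A state therefore keeps at most

$$L=|\Phi|\,\lceil(2e)^KA\rceil\le2^{\gamma K}(\log_2n)^mA$$

labels, where $\gamma$ depends only on $m$. The numbering needs at most $K(L+1)$ numbers.

Put $n=2^{\gamma'K}A$. Then $\log_2n\le(\gamma'+1)K^2$. For a sufficiently large integer $\gamma'$, depending only on $m$, it follows that $K(L+1)\le n$ for all $K\ge2$. The numbers thus stay in range. Moreover, $|\Phi|=2^{O(K)}$ and $L=2^{O(K)}A$.

*Optimality.* Only deadheading arcs insert labels into the current queue, and their costs are non-negative. Labels therefore leave each queue in order of non-decreasing cost.

We claim the following. If $P$ is a loop-free path from the origin with load at most $C$, and $Q$ is compatible with $P$, then some label kept at the state of $P$ is compatible with $Q$ and costs no more than $P$.

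It suffices to find a generated label with these properties. If that label is discarded, safety supplies a label kept earlier at the same state, which costs no more. The trivial path is generated. For $P=(P',e)$, apply induction on the number of arcs to $P'$ and the extension $(e,Q)$. This gives a kept label $P''$ at the state of $P'$, of no larger cost, such that $(P'',e,Q)$ is loop-free. Then $(P'',e)$ is generated and has the required properties.

Taking $Q$ empty proves optimality.

*Running time.* When reading the input, delete every arc whose own task sequences are not loop-free, and store the heads and tails of the other arcs. An extension then takes time polynomial in $K$.

Each arc inserts at most $L$ labels into any one queue. There are thus $O(CL|E|)$ labels in total, and a binary heap handles each in time $O(\log(L|E|))$. A test takes $|\Phi|K^{O(1)}=2^{O(K)}$ time, with the numbering stored in a balanced search tree. Initializing the tables takes $O(L)$ time per state, and constructing the hash families takes $2^{O(K)}A$ time.

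The stated bound follows. Finally, $A\ge\lceil K/m\rceil!$ implies $2^{O(K)}=A^{o(1)}$. □

### A.4. Theorem 4

The network below uses the two-track clause gadget of Fluschnik et al. (2024). Variables are encoded in groups, as in Lokshtanov et al. (2018).

*Proof.* Suppose there is an algorithm with running time $O(A^{1-\varepsilon}(C+|E|)^\gamma)$, where we may assume $\varepsilon<1$. Fix an integer $g>2\gamma/\varepsilon$. Consider a $\lambda$-CNF formula with $N$ variables and $M=N^{O(1)}$ clauses.

Let $b$ be minimal with $mg\lfloor\log_2b!\rfloor\ge N$, and put $k_j=k=gb$ for all $j$. Split each task set into $g$ groups of $b$ tasks. Distribute the variables among the $mg$ groups, at most $\lfloor\log_2b!\rfloor$ to each. For each group, fix a surjection from the permutations of its tasks onto the assignments of its variables.

Create nodes $(i,h,\tau)$ for $1\le i\le M$, $0\le h\le mg$ and $\tau\in\{0,1\}$. For each permutation of group $h\ge1$, add a path of $b$ service arcs that spells this permutation and leads from $(i,h-1,\tau)$ to $(i,h,\tau')$. Here $\tau'=1$ if $\tau=1$ or the encoded assignment satisfies clause $i$, and $\tau'=0$ otherwise. Identify $(i,mg,1)$ with $(i+1,0,0)$. The origin is $(1,0,0)$, the destination is $(M,mg,1)$, and $C=Mmk$.

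A sequence over $k$ tasks that begins with a permutation of them is $k$-loop-free exactly if it has period $k$. An origin-destination path is therefore loop-free exactly if it uses the same permutations for all clauses. Such a path exists exactly if the formula is satisfiable.

Since $m$ and $g$ are constants, Stirling's formula gives $A=2^{(1+o(1))N}$ and $C+|E|\le2^{(1+o(1))N/g}$. Satisfiability is thus decided in time $2^{(1-\varepsilon/2+o(1))N}$ for every fixed $\lambda$. This contradicts SETH. □

### A.5. Theorem 5

A head can encode about $k\log k$ bits through its choice of tasks, and as many again through their order. Conflicts give only lower bounds on positions. We handle this with code words of constant sum, a device also used for hitting sets by Cygan et al. (2016).

*Proof.* Suppose such an algorithm exists, where we may assume $\varepsilon<1$. Fix an integer $t>1/\varepsilon$. Consider a $\lambda$-CNF formula with $N$ variables, and put $c=\lambda t$.

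*Encoding.* For an integer $g$, let $R=\lceil g/\log_2g\rceil$ and $b=\lfloor\log_2(R^{2t-1}/t)\rfloor$. Choose $g\ge2$ minimal with $gb\ge N$. Then

$$N=(2t-1+o(1))\,g\log_2g.$$

Split the variables into $g$ *blocks* of at most $b$ variables. Each block owns $t$ *groups*, and group $h$ consists of the tasks $(h,a)$ for $0\le a<R$.

A *pattern* on a set of groups assigns to each group $h$ a value $a_h$ and a level $\ell_h$, both in $\{0,\dots,R-1\}$. By the pigeonhole principle, there is an $S$ such that at least $R^{2t-1}/t$ patterns on a block have level sum $S$. Call these patterns *code words*. For each block, fix a surjection from its code words onto the assignments of its variables.

We build one instance for each vector $(n_0,\dots,n_{R-1})$ of non-negative integers with

$$\sum_rn_r=tg\qquad\text{and}\qquad\sum_rr\,n_r=gS.$$

There are at most $(tg+1)^R=2^{o(N)}$ such vectors.

*Zones.* Put $c_0=cR$ and $c_r=c$ for $r\ge1$. Define $\theta_0=1$, $\theta_{r+1}=\theta_r+c_r+n_r$, and $k=\theta_R$. Then $k=(1+o(1))\,tg$.

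*Zone $r$* consists of the head positions $\theta_r+1,\dots,\theta_{r+1}$. Its first $c_r$ positions form its *buffer*. For every buffer position we create a *dummy* task. The number of groups and dummies together is $k-1$.

*Requirements.* The literal $[z\ge r]$ states that task $z$ occurs in the head in a zone with index at least $r$. A *requirement* is a disjunction of literals on distinct tasks, with at most $c_r$ literals of threshold $r$ for each $r$.

To express a requirement by tails, put the tasks of its threshold-$r$ literals at the tail positions $\theta_r,\theta_r+1,\dots$. Make $k$ copies of this partial tail, and complete each copy with fresh tasks used nowhere else. A head has only $k-1$ entries, so it avoids the fresh tasks of at least one copy. By (1), a head that conflicts with all $k$ copies satisfies the requirement.

For a pattern $(a^*,\ell^*)$ on a set $J$ of at most $c$ groups, its *exclusion* is the requirement

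$$\bigvee_{h\in J}\Big([(h,a^*_h)\ge\ell^*_h+1]\ \vee\bigvee_{a\ne a^*_h}[(h,a)\ge0]\Big).$$

Literals with threshold $R$ are omitted. We impose:

1. $[z\ge r]$ for each dummy $z$ of zone $r$;
2. $\bigvee_a[(h,a)\ge0]$ for each group $h$;
3. the exclusion of every pattern on a block with level sum less than $S$;
4. for each clause, the exclusion of every combination of code words on the blocks containing its variables that falsifies the clause.

Let $P_1,\dots,P_s$ have the resulting tails, and let the tail of $P$ consist of further fresh tasks. Since $\lambda$ and $t$ are constants, $s=N^{O(1)}$. We show that (2) fails for some instance exactly if the formula is satisfiable.

*If (2) fails, the formula is satisfiable.* Some head conflicts with all of $P_1,\dots,P_s$, so it satisfies all requirements. Those of types 1 and 2 involve $k-1$ disjoint sets of tasks. The head therefore contains every dummy and exactly one task $(h,a_h)$ from each group. Let $\ell_h$ be the zone of this task.

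The zone indices of all positions sum to $\sum_rr\,(c_r+n_r)$. By type 1, the dummies contribute at least $\sum_rr\,c_r$. Hence $\sum_h\ell_h\le gS$.

The head violates the exclusion of its own pattern on any set of groups. By type 3, every block therefore has level sum at least $S$, and hence exactly $S$. So each block carries a code word. By type 4, the encoded assignment satisfies every clause.

*If the formula is satisfiable, (2) fails for some instance.* Choose code words $(a,\ell)$ that encode a satisfying assignment. Take the instance in which $n_r$ is the number of groups with level $r$. Form a head by putting the dummies in their buffers and each task $(h,a_h)$ in zone $\ell_h$, after the buffer. This head is loop-free and compatible with $P$.

The head satisfies the requirements of types 1 and 2. It violates an exclusion only if $a_h=a^*_h$ and $\ell_h\le\ell^*_h$ for all $h\in J$. For type 3 this is impossible, because its level sum on the block is $S$. For type 4, equality of the level sums would force $\ell=\ell^*$ on $J$, so the assignment would falsify a clause. All requirements are thus satisfied.

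Finally, every true literal produces a conflict. A dummy of zone $r$ has tail position $\theta_r$ and a larger head position. A group task in a true literal of threshold $r$ has tail position less than $\theta_r+c_r$ and head position greater than $\theta_r+c_r$. So the head conflicts with all of $P_1,\dots,P_s$, and (2) fails.

*Running time.* We have

$$\log_2k!=(1+o(1))\,tg\log_2g=\Big(\frac{t}{2t-1}+o(1)\Big)N.$$

Testing all instances therefore takes time $2^{(\eta+o(1))N}$ with $\eta=(2-\varepsilon)t/(2t-1)$. Since $\varepsilon t>1$, we have $\eta<1$. As $\eta$ does not depend on $\lambda$, this contradicts SETH. □
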